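\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[a4paper]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\gr}{\mathsf{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\va}{\mathsf{a}}
\newcommand{\vb}{\mathsf{b}}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\Vert#1\Vert}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pa}{pa}

\title{Beyond few environments: The computational price\\of unknown intervention targets}
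\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee, Jin and Aragam showed that a $d$-dimensional linear causal representation can be learned from $K\asymp\log d$ unknown multi-node knockouts, by examining all $2^K$ sets of environments. We study how far such guarantees extend as $K$ grows. With random targets, $O(d+K\log d)$ samples in total are enough if the targets are known or computation is free. We prove that with $n\ll d\sqrt K/D^4$ samples, no polynomial of degree $D\ll d^{1/6}$ can (a) tell an empty latent graph from a graph with one edge of unit weight, or (b) estimate the shared column spaces from which the targets and decoder are read. We match this threshold, up to logarithms, with a polynomial-time estimator that recovers the decoder and targets exactly for every well-conditioned latent DAG. Thus, within the low-degree framework, spreading a fixed budget over more environments makes learning harder, by a factor of about $\sqrt K$.
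\end{abstract}

\section{Introduction}

Causal representation learning (CRL) seeks the latent causal variables behind high-dimensional data, together with the graph that relates them. Interventions make this possible, but an experimenter seldom knows which latent variables an intervention has hit. \citet{lee} recently gave finite-sample guarantees with unknown targets for the linear model
\begin{align}\label{eq:model}
X=BZ,\quad B\in\R^{p\times d},\qquad Z=A^TZ+\nu,
\end{align}
where each of $K$ environments sets an unknown group of latent variables to zero. For each set $T$ of environments, their estimator forms a product of projections $Q(T)$ and uses it to find the dimension $g(T)$ of the column space shared by the covariances in $T$. These dimensions reveal the targets, and the targets reveal the decoder $B$.

Two features of this method depend on $K$ being small. There are $2^K$ sets $T$. Also, each environment must be sampled until its column space is fully seen, which takes about $Kd/2$ samples in total when half of the variables are knocked out. Both costs are mild for $K\asymp\log d$, the case that \citet{lee} emphasize. They note that their theory does not require this bound on $K$, and pooled perturbation screens often have many conditions with few cells in each. This leads to the following question: \emph{If $n$ samples are spread over $K$ environments with unknown targets, how large must $n$ be for an efficient estimator to succeed?}

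Our answer is $d\sqrt K$, up to logarithmic factors. The upper bound is a polynomial-time algorithm. The lower bound holds for low-degree polynomials, a standard proxy for efficient computation in high-dimensional statistics. For random targets and $\log d\lesssim K\le d^2$, the results compare as follows.
\begin{center}
\begin{tabular}{ll}
\toprule
Estimator & Total sample size\\
\midrule
Known targets, or time exponential in $K$ (Theorem~\ref{thm:bench}) & $O(d+K\log d)$ suffices\\
Column-space intersections \citep{lee} & $\Omega(dK)$ is needed\\
Polynomial time (Theorem~\ref{thm:upper}) & $O(d\sqrt{K\log d}+K\log d)$ suffices\\
Any polynomial of degree $D$ (Theorem~\ref{thm:lower}) & $\Omega(d\sqrt K/D^4)$ is needed\\
\bottomrule
\end{tabular}
\end{center}
Few environments are usually valued because experiments are expensive. Our results give a second reason. With $K\asymp\log d$, a budget of $O(d)$ samples suffices in polynomial time. With $K\gg\log^8d$, the same budget is useless to polynomials of logarithmic degree, although it still determines the model as long as $K\le d/\log d$.

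\paragraph{Notation}
We write $[K]=\{1,\dots,K\}$, $e_j$ for the $j$th coordinate vector, $\norm{\cdot}$ for the Euclidean and spectral norms, and $\norm{\cdot}_F$ for the Frobenius norm. The Kronecker product is $\otimes$, and $\norm{\cdot}_{\psi_2}$ is the sub-Gaussian norm. Positive constants $c,C$ may change from line to line. They are absolute in the lower bound, and depend only on the constant $M$ of Section~\ref{sec:model} in the upper bounds. Running times count real arithmetic operations.

\subsection{Related work}

\subsubsection{Causal representation learning}

Identifiability of linear mixing is known under single-node \citep{squires} and multi-node \citep{bing} interventions. Finite-sample bounds are due to \citet{acarturk} in the first case and \citet{lee} in the second. For independent Gaussian sources whose variances change across environments, \citet{bi} obtain minimax rates once $n\gtrsim Kd$. When the variance profiles are unknown, they search a grid whose size bound is exponential in $K$. We work below this sample size, where each environment can have far fewer samples than the rank of its covariance. \citet{zhou} prove conditional hardness for a different multi-environment problem, the recovery of an invariant subspace. We know of no earlier computational threshold for CRL with unknown knockouts.

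\subsubsection{Low-degree bounds and tensor methods}

The low-degree framework is developed in \citet{hopkins} for testing and \citet{schrammwein} for estimation. The closest lower bounds are the $d^2$ barriers for ICA \citep{auddy} and for a vector planted in a Gaussian subspace \citep{mao}. Both concern ungrouped samples and have no latent graph. We use the dual-certificate principle of \citet{sohn}, which builds on \citet{wein}. Our testing problem has planted structure under both hypotheses, as in \citet{rush}, and we index orthogonal invariants by graphs, as in \citet{kmw}. The main work is to construct a certificate when there is no additive noise and every direction carries hidden structure.

Our algorithm uses Gaussian contractions of a tensor whose unfoldings have bounded norm, an idea from \citet{mss} and \citet{ss}. Their analyses assume that the tensor is close to a sum of rank-one terms, which a latent DAG does not provide. Lemmas~\ref{lem:read} and~\ref{lem:var} replace that assumption. Recovering rows of an inverse from their zero patterns goes back to \citet{sww}.

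\section{Model}\label{sec:model}

\subsection{Model}

In \eqref{eq:model}, $B$ has full column rank, $A=(a_{ij})$ is supported on a DAG $\gr$, and the $\nu_j$ are independent and centered with variances $\sigma_j$. A \emph{pattern} $s\in\{0,1\}^d$ marks the nodes that remain active. With $S=\diag(s)$, the latent vector under this pattern solves $Z=S(A^TZ+\nu)$. Hence
\[
Z=L_s\nu,\qquad L_s:=(I-SA^T)^{-1}S,\qquad \Sigma_s:=L_s\diag(\sigma_1,\dots,\sigma_d)L_s^T .
\]
Environment $k\in[K]$ has pattern $(s_{jk})_{j\in[d]}$, targets $I(k)=\{j:s_{jk}=0\}$ and latent covariance $\Sigma_k$. Environment $0$ is observational, so $s_{j0}=1$. We see $m$ independent samples of $X$ from each environment, labelled by $k$, and set $n=Km$. We use the following conditions, for a constant $M\ge2$.
\begin{enumerate}[label=(B\arabic*)]
\item\label{B1} The $s_{jk}$, for $j\in[d]$ and $k\in[K]$, are independent fair coins.
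\item\label{B2} For all $s$ and $j$, we have $\norm A\le M$, $\norm{(I-SA^T)^{-1}}\le M$, $\sigma_j\ge1/M$ and $\norm{\nu_j}_{\psi_2}\le M$.
\item\label{B3} Every nonzero $a_{ij}$ satisfies $|a_{ij}|\ge1/M$.
\end{enumerate}
Under \ref{B1}, the design is strongly separating, as \citet{lee} require, with probability at least $1-d^2(3/4)^K$. Condition \ref{B2} bounds the nonzero latent eigenvalues under every pattern. It allows dense graphs, for instance any DAG with $\norm A\le1-1/M$. Condition \ref{B3} is used only to recover $\gr$. Nothing is assumed about the conditioning of $B$.

\subsection{Identifiability from finite samples}

By \emph{exact recovery} we mean recovery, without error, of $B$ and the representations up to scale and permutation, and of the targets up to the same permutation. Under \ref{B3} it also includes $\gr$. The following elementary result is the benchmark for the rest of the paper.

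\begin{thm}[Benchmark]\label{thm:bench}
Assume \ref{B1}--\ref{B2}, $d\ge C$, $C\log d\le K\le d^2$ and $n\ge C(d+K\log d)$. Then exact recovery is possible with probability at least $1-1/d$, in time $2^K\mathrm{poly}(n,p)$. If the targets are known, the time is $\mathrm{poly}(n,p)$.
\end{thm}

\section{Estimation}\label{sec:est}

We first explain, at the population level, how to avoid the search over sets of environments. In this section $s$ is uniform on $\{0,1\}^d$ and $\bar\Sigma=\E\Sigma_s$. All proofs are in the appendices.

\subsection{Reading targets from covariances}

A knockout propagates to all descendants, so $\Sigma_s$ is a complicated function of $s$. The inverse map, however, is linear.

\begin{lemma}\label{lem:read}
For every $s$ and $j$, we have $e_j^T\Sigma_s(I-A)e_j=s_j\sigma_j$.
\end{lemma}

Thus a rank-one contraction of the tensor $\E[(\Sigma_s-\bar\Sigma)\otimes(\Sigma_s-\bar\Sigma)]$ equals
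\begin{align}\label{eq:contract}
\E\big[(s_j-\tfrac12)\Sigma_s\big]=\tfrac12\bar\Sigma-\E\big[(1-s_j)\Sigma_s\big].
\end{align}
The last matrix has kernel $\R e_j$, so it singles out the $j$th representation.

\subsection{Finding the decoder}

The right contraction is unknown, so we try random ones. This works because no linear statistic of $\Sigma_s$ fluctuates much, however dense the graph.

\begin{lemma}\label{lem:var}
Under \ref{B2}, $\var\langle Y,\Sigma_s\rangle\le C\norm Y_F^2$ for every $Y\in\R^{d\times d}$.
\end{lemma}

As a consequence, a Gaussian contraction is close to a multiple of \eqref{eq:contract} with inverse polynomial probability. This gives a rough estimate of $Z_j$, which is enough to find the environments where $Z_j$ vanishes. Pooling those environments then gives $Z_j$ exactly.

\subsection{Finding the parents}

If all parents of an active node $j$ are knocked out, its variance is $\sigma_j$. If exactly one parent is active, its variance is larger. The parent set $\pa(j)$ is therefore the smallest set whose knockout makes the variance of $Z_j$ constant. This step needs neither faithfulness nor a shift in the noise.

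\section{Statistical and computational guarantees}

\subsection{Estimators}\label{sec:alg}

Split each environment $k\in[K]$ into three batches of size $m'=\lfloor m/3\rfloor$. Choose $V\in\R^{d\times p}$ so that $VX$ has identity second-moment matrix over the pooled first batches. Let $\widetilde\Sigma_k^{(i)}$ be the second-moment matrix of $VX$ in batch $i$ of environment $k$. Fix a small constant $\eps=\eps(M)$.

\paragraph{Covariance tensor.}
With $K'=\lfloor K/2\rfloor$, let
\[
\wh\cN=\frac1{2K'}\sum_{i=1}^{K'}\big(\widetilde\Sigma^{(1)}_{2i-1}-\widetilde\Sigma^{(1)}_{2i}\big)\otimes\big(\widetilde\Sigma^{(2)}_{2i-1}-\widetilde\Sigma^{(2)}_{2i}\big).
\]
For $\cN=\sum_{a,b}e_ae_b^T\otimes\cN_{ab}$ with symmetric $d\times d$ blocks $\cN_{ab}$, define the contraction $\cN[Y]=\sum_{a,b}Y_{ab}\cN_{ab}$ and the norm $\norm\cN_{\rm c}=\norm{\sum_{a,b}\cN_{ab}^2}^{1/2}$. Among such matrices, find one that minimizes the convex function
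\begin{align}\label{eq:sdp}
\eps^{-1}\norm{\cN-\wh\cN}+\norm\cN_{\rm c}
\end{align}
to additive accuracy $1$.

\paragraph{Decoder and targets.}
Repeat the following $\lceil d^{1+1/\eps^2}\rceil$ times. Draw a standard Gaussian $d\times d$ matrix $G$, let $v$ be a top unit eigenvector of $\cN[G]$, and sort the environments by increasing $v^T\widetilde\Sigma^{(3)}_kv$. For each initial segment $T$ with $|T|\ge0.45K$, record the kernel of $\sum_{k\in T}\widetilde\Sigma^{(1)}_k$ if it is a line. Choose one nonzero $\wh w_j$ from each distinct recorded line and set $\wh Z_j=\wh w_j^TVX$. Obtain $\wh B$ by regressing $X$ on $\wh Z$. Put $j\in\wh I(k)$ if $\wh Z_j$ vanishes on the first batch of environment $k$.

\paragraph{Latent graph.}
Let $q=\lfloor M^4\rfloor$. For each $j$ and each $P\subseteq[d]\setminus\{j\}$ with $|P|\le q$, consider the environments in which $j$ is active and all of $P$ is knocked out. Accept $P$ if the first-batch second moments of $\wh Z_j$ in these environments agree within a factor $(1+\eps)/(1-\eps)$. Estimate $\pa(j)$ by the smallest accepted set.

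\paragraph{Main result.}
The next statement summarizes Theorems~\ref{thm:bench}, \ref{thm:lower} and~\ref{thm:upper}.

\begin{thm}[Informal]
Let $K=d^\alpha$ with $0<\alpha<1$. Exact recovery is possible from $O(d)$ samples, and in polynomial time from $O(d^{1+\alpha/2}\sqrt{\log d})$ samples. For each fixed $\eta>0$, polynomials of degree $d^{\Omega(1)}$ cannot detect a latent edge from $d^{1+\alpha/2-\eta}$ samples.
\end{thm}

\subsection{A key tool: Replacing the rotation by a Gaussian matrix}

We now describe the hard instances. Take $p=d$ and $\nu\sim N(0,I)$. Draw the design from \ref{B1}, and independently draw $O$ uniformly from the orthogonal group. Define two laws for the data:
\begin{itemize}
\item Under $\pr_0$, the graph is empty and $B=O$.
\item Under $\pr_1$, the only edge is $1\to2$, with $a_{12}=1$, and $B=O\diag(B_*,I_{d-2})$, where
\[
B_*=\begin{pmatrix}1&1/2\\1/2&3/2\end{pmatrix}^{-1/2}.
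\]
\end{itemize}
Both satisfy \ref{B1}--\ref{B3} with $M=2$, and both decoders have condition number below $2$. The block $B_*$ makes the covariance, averaged over patterns, equal to $I/2$ under both laws.

Under $\pr_0$, the covariances $P_k=O\diag(s_{1k},\dots,s_{dk})O^T$ are commuting projections. The two central objects of \citet{lee} become
\[
Q(T)=\prod_{k\in T}P_k,\qquad g(T)=\tr Q(T).
\]

The difficulty is that $\pr_0$ is not a product measure, and the columns of $O$ are dependent. The next lemma removes the second problem. It lets us check any rotation-invariant identity after multiplying by a Gaussian matrix, which absorbs $O$ and makes the $d$ nodes independent.

\begin{lemma}\label{lem:gauss}
Let $\Phi$ be a polynomial in the columns of a matrix $\Lambda$ with $d$ rows, homogeneous in each column and of even total degree. Suppose that $\Phi(O\Lambda)=\Phi(\Lambda)$ for all orthogonal $O$. Let $\Gamma\in\R^{d\times d}$ have independent $N(0,1/d)$ entries. If $\E\Phi(\Gamma\Lambda)=0$ for all $\Lambda$, then $\Phi=0$.
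\end{lemma}

We use it to construct small random variables that low-degree polynomials cannot tell apart from the quantities of interest. Write $\Theta_R=\prod_{k\in R}(2P_k-I)$ for $R\subseteq[K]$. For an integer $D\ge1$, consider the condition
\begin{align}\label{eq:hard}
D^6\le cd,\qquad \xi:=\frac{D^4\,n}{d\sqrt K}\le c,
\end{align}
where $c$ is a sufficiently small absolute constant.

\begin{lemma}\label{lem:cert}
Under \eqref{eq:hard}, there are a random variable $U$ and random matrices $U_R$, for nonempty $R\subseteq[K]$, such that every polynomial $f$ of degree at most $D$ in the data satisfies
\[
\E_0[Uf]=\E_1f-\E_0f,\qquad \E_0[U_Rf]=\E_0[\Theta_Rf].
\]
Moreover, $\E_0U^2\le C\xi$ and $\E_0\norm{U_R}_F^2\le dK^{-|R|/2}$.
\end{lemma}

\subsection{Finite-sample thresholds}

Our main theorem is the following lower bound.

\begin{thm}[Low-degree lower bound]\label{thm:lower}
Assume \eqref{eq:hard}. Let $f$ be any scalar polynomial, and $\wh Q$ any matrix of polynomials, of degree at most $D$ in the data.
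\begin{enumerate}[label=(\alph*)]
\item \emph{(Graph.)} We have $(\E_1f-\E_0f)^2\le C\xi\,\var_0(f)$.
\item \emph{(Decoder and targets.)} Let $T\subseteq[K]$ with $1\le|T|\le K^{1/4}$, and set $\delta=\dfrac{4|T|^2}{(2^{|T|}-1)\sqrt K}$. Then
\begin{align*}
\E_0\norm{\wh Q-Q(T)}_F^2&\ge(1-\delta)\,\E_0\norm{Q(T)-\E_0Q(T)}_F^2,\\
\E_0\big(f-g(T)\big)^2&\ge(1-d\delta)\,\var_0\big(g(T)\big).
\end{align*}
\end{enumerate}
\end{thm}

When $\xi\to0$, part (a) says that the edge moves the mean of any low-degree statistic by a vanishing fraction of its standard deviation. To interpret (b), take $|T|=\lceil\log_2(d+1)\rceil$, the size at which intersections isolate single nodes. With probability at least $1/(2e)$, $Q(T)$ is then the projection onto one column of $B$. For this size $d\delta\le4|T|^2/\sqrt K$. So once $K\gg\log^4d$, neither $Q(T)$ nor $g(T)$ can be estimated appreciably better than by ignoring the data.

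The factor $d\sqrt K$ in \eqref{eq:hard} is attained in polynomial time, up to logarithms, over the whole model class.

\begin{thm}[Polynomial-time recovery]\label{thm:upper}
Assume \ref{B1}--\ref{B2}, $d\ge C$, $C\log d\le K\le d^2$ and
\[
n\ge C\big(d\sqrt{K\log d}+K\log d\big).
\]
Then the estimator of Section~\ref{sec:alg} achieves exact recovery with probability at least $1-1/d$. Its running time is polynomial in $n$ and $p$, with an exponent depending only on $M$.
\end{thm}

\begin{remark}[Observational data]
Part (b) of Theorem~\ref{thm:lower} holds with any number of observational samples. Under $\pr_0$ they are independent of $O$, the design and the other samples. Averaging an estimator over them increases neither its degree nor its risk. Part (a) uses balanced sample sizes, as in \citet{lee}, because the two observational covariances differ.
\end{remark}

\begin{remark}[Noise shifts]
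For the graph, though not for the targets or decoder, \citet{lee} assume a second noise regime with distinct variance ratios. This qualitative assumption does not remove the barrier. Give half of the samples in each environment the noise variances $1+j\eta$, $j\in[d]$. All moments are continuous in $\eta$. At $\eta=0$, the Gram matrix of the monomials of degree at most $D$ is positive definite, since with positive probability nothing is knocked out and the data have a density. The optimal values in Theorem~\ref{thm:lower} are therefore continuous at $\eta=0$. So the theorem holds for all small enough $\eta>0$, with $C$ and $\delta$ doubled.
\end{remark}

\section{Discussion}

The sample size $dK$ required by column-space intersections can be lowered to about $d\sqrt K$ in polynomial time, and low-degree methods cannot go further. For $K\le d/\log d$, the whole factor $\sqrt K$ is due to the targets being unknown, since $O(d)$ samples and linear algebra suffice when they are known.

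Theorem~\ref{thm:lower} is unconditional for polynomials. For general algorithms it is only evidence, since low-degree predictions can fail, notably in noiseless problems with lattice structure \citep{zadik}. Two questions remain open. We have not determined the logarithmic factors, so we do not know where between $\log d$ and $\log^8d$ environments the gap first appears. We also do not know how much a large, well-separated noise shift would lower the threshold.

\appendix

\section{Proof of the lower bound}

\subsection{Proof of Lemma~\ref{lem:gauss}}

Let $2r$ be the total degree. Write $\Phi(\Lambda)=\langle\tau,\bigotimes_v\lambda_v^{\otimes a_v}\rangle$, where the $\lambda_v$ are the columns and $\tau\in(\R^d)^{\otimes2r}$ is symmetric in the slots of each column. This $\tau$ is unique, so it is invariant under the orthogonal group. For a perfect matching $\pi$ of the slots, let $\delta_\pi$ be the tensor whose entry is $1$ if all matched indices agree and $0$ otherwise. The first fundamental theorem of invariant theory states that the $\delta_\pi$ span the invariant tensors \citep[Section~5.3]{gw}.

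By Wick's formula, $\E(\Gamma^T)^{\otimes2r}=d^{-r}\sum_\pi\delta_\pi\delta_\pi^T$. This operator commutes with permutations of the slots, so the hypothesis implies that it annihilates $\tau$. Hence $\sum_\pi\langle\delta_\pi,\tau\rangle^2=0$, and $\tau=0$. \qed

\subsection{Proof of Lemma~\ref{lem:cert}}

We treat both constructions together. Set $\iota=0$ and $R=\emptyset$ when constructing $U$, and $\iota=1$ when constructing $U_R$.

\paragraph{Step 1: Formal series.}
Index the samples by $t\in[N]$, where $N=(K+1)m$, and let $k(t)$ be the environment of sample $t$. Add two further indices $\va,\vb$. Put $\chi_{jt}=s_{jk(t)}$, $\chi_{j\va}=\chi_{j\vb}=1$ and $\bar\chi_t=\E\chi_{jt}$.

Given $O$ and the design, the covariance of $X_t$ under $\pr_1$ is $O\diag(\Omega_t,\chi_{3t},\dots,\chi_{dt})O^T$, where
\[
\Omega_t=B_*\begin{pmatrix}\chi_{1t}&\chi_{1t}\chi_{2t}\\\chi_{1t}\chi_{2t}&\chi_{2t}(1+\chi_{1t})\end{pmatrix}B_* .
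\]
The four possible values of $\Omega_t$ are positive semidefinite and average to $I/2$. Hence $0\preceq\Omega_t\preceq2I$, and $\E\Omega_t=\bar\chi_tI$ when $k(t)\ne0$.

Introduce indeterminates $W_{vv'}=W_{v'v}$ for $v,v'\in[N]\cup\{\va,\vb\}$. We view a monomial as a multigraph, in which a loop adds two to the degree. It has \emph{type} $\mu\in\mathbb N^N$ if each $t$ has degree $2\mu_t$. All monomials below have a type, and types add under multiplication. Write $|\mu|=\sum_t\mu_t$ and $\mu(k)=\sum_{t:k(t)=k}\mu_t$. Let $\cV$ be the span of the monomials with $|\mu|\le D$ in which $\va$ and $\vb$ both have degree $\iota$. Such a monomial has $|\mu|+\iota\le2D$ edges.

Let $\gamma_1,\dots,\gamma_d$ be independent $N(0,W)$ vectors, independent of the design, and define
\begin{align}\label{eq:H}
H_j=\frac1{2d}\sum_t(\chi_{jt}-\bar\chi_t)\gamma_{jt}^2,\qquad
H_*=\frac1{2d}\sum_t\sum_{i,j\le2}(\Omega_t-\bar\chi_tI)_{ij}\gamma_{it}\gamma_{jt}.
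\end{align}
Expanding exponentials and applying Wick's formula to each term defines the formal power series in $W$
\[
\psi=\E e^{H_1},\qquad\psi_*=\E e^{H_*},\qquad\langle h\rangle=\psi^{-1}\E[he^{H_1}],
\]
where $h$ is a polynomial in $(\chi_1,\gamma_1)$.

For an edge $e=vv'$, let $w_{j,e}=\chi_{jv}\chi_{jv'}\gamma_{jv}\gamma_{jv'}$ and $\wh W_e=d^{-1}\sum_jw_{j,e}$. For $u\in\cV$, define
\[
\cT u=\psi^{-d}\,\E\big[u(\wh W)\,e^{H_1+\dots+H_d}\big].
\]
To compute $\cT$ on a monomial, expand each $\wh W_e$ and group the edges that receive the same node $j$. Since the nodes are independent and identically distributed,
\begin{align}\label{eq:T}
\cT(W_{e_1}\cdots W_{e_r})=\sum_{\pi}\frac{d(d-1)\cdots(d-|\pi|+1)}{d^r}\prod_{\beta\in\pi}\Big\langle\prod_{i\in\beta}w_{1,e_i}\Big\rangle,
\end{align}
where $\pi$ runs over the partitions of $[r]$. A monomial of type $\mu$ is mapped to terms whose types are coordinatewise at least $\mu$. Finally, let
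\[
y=\frac{\psi_*}{\psi^2}-1\quad\text{if }\iota=0,\qquad
y=\Big\langle\gamma_{1\va}\gamma_{1\vb}\prod_{k\in R}(2s_{1k}-1)\Big\rangle\quad\text{if }\iota=1.
\]
We will find $u\in\cV$ such that
\begin{align}\label{eq:solve}
\cT u=y\quad\text{in all types with }|\mu|\le D.
\end{align}

\paragraph{Step 2: A solution gives a certificate.}
Under $\pr_0$, write $X_t=P_{k(t)}G_t$, where the $G_t$ are independent $N(0,I)$ vectors, independent of $O$ and the design. Let $\Lambda=(\lambda_v)$ be a family of vectors in $\R^d$, and substitute $W_{vv'}=\langle\lambda_v,\lambda_{v'}\rangle$ in $u$. Then replace each power $\lambda_{t,i}^a$ by the monic Hermite polynomial $\mathrm{He}_a(G_{t,i})$, and call the result $\widetilde U$. Define $U=\widetilde U$ if $\iota=0$. If $\iota=1$, define $U_R$ by $\lambda_\va^TU_R\lambda_\vb=\widetilde U$.

Let $e_\Lambda=\exp\big(\sum_t\langle\lambda_t,X_t\rangle-\frac12\sum_t\bar\chi_t\norm{\lambda_t}^2\big)$, and set
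\[
\Phi(\Lambda)=\begin{cases}\E_0[\widetilde Ue_\Lambda]-\E_1e_\Lambda+\E_0e_\Lambda,&\iota=0,\\[2pt]
\E_0[\widetilde Ue_\Lambda]-\E_0[\lambda_\va^T\Theta_R\lambda_\vb\,e_\Lambda],&\iota=1.\end{cases}
\]
It suffices to show that the Taylor terms of $\Phi$ of degree at most $2D$ in $(\lambda_t)_{t\in[N]}$ vanish. Indeed, multiplying by $\exp(\frac12\sum_t\bar\chi_t\norm{\lambda_t}^2)$ and comparing coefficients then gives the identities of the lemma for each monomial $f$.

Condition on the design and on $O$, with columns $o_j$. For the moment, put $\gamma_{jv}=\sqrt d\,\langle o_j,\lambda_v\rangle$ in \eqref{eq:H} and in $\wh W$. For $g\sim N(0,1)$ we have $\E[\mathrm{He}_a(g)e^{xg}]=x^ae^{x^2/2}$. It follows that the conditional means of $e_\Lambda$ under $\pr_0$, of $e_\Lambda$ under $\pr_1$, and of $\widetilde Ue_\Lambda$ under $\pr_0$ are, respectively,
\[
e^{H_1+\dots+H_d},\qquad e^{H_*+H_3+\dots+H_d},\qquad u(\wh W)\,e^{H_1+\dots+H_d}.
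\]
Also, $\lambda_\va^T\Theta_R\lambda_\vb=d^{-1}\sum_j\gamma_{j\va}\gamma_{j\vb}\prod_{k\in R}(2s_{jk}-1)$. These expressions depend on $\Lambda$ only through $O^T\Lambda$, and are even in each $\lambda_t$. So $\Phi$ is rotation invariant and even in each $\lambda_t$.

Now replace $\Lambda$ by $\Gamma\Lambda$. The $\gamma_j$ become independent $N(0,W)$ vectors with $W=\Lambda^T\Lambda$. Averaging each Taylor term of $\Phi$ over $\Gamma$ therefore gives the series $\psi^d(\cT u-y)$, in both cases. By \eqref{eq:solve}, this series has no terms with $|\mu|\le D$. Lemma~\ref{lem:gauss}, applied to each multihomogeneous component, shows that $\Phi$ has none either.

\paragraph{Step 3: $\cT$ is close to diagonal.}
Set $\theta=1/(100D)$ and $z=d/(600D^2)$. Fix $J\subseteq[N]$ with $|J|\le D$. For a series $h$, let $|h|_J$ be the sum of $|\text{coefficient}|\cdot z^{\#\text{edges}}$ over the monomials whose type is supported in $J$. This seminorm is submultiplicative. When computing it, we may delete the samples outside $J$ from \eqref{eq:H}.

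After this deletion, the absolute coefficients of $H\in\{H_1,H_*\}$ sum to at most $3D/d=\theta/(2z)$. Let $h$ be a function $\chi$ of the design times a product of $2b$ Gaussian coordinates. Counting Wick pairings gives
\[
\big|\E[hH^i]/i!\big|_J\le\E|\chi|\;z^b\,\frac{(2b+2i-1)!!}{i!}\Big(\frac\theta2\Big)^i .
\]
These bounds sum over $i\ge0$ to $\E|\chi|\,z^b(2b-1)!!\,(1-\theta)^{-b-1/2}$. In particular, $|\psi-1|_J$ and $|\psi_*-1|_J$ are at most $\theta$, so $|\psi^{-1}-1|_J\le(1-\theta)^{-1}-1$. For $e=vv'$, put $c_e=\E[\chi_{1v}\chi_{1v'}]\in[1/4,1]$. Since $\theta\le0.01$, we obtain
\begin{align}
|y|_J&\le2z^\iota,\label{eq:y}\\
|\langle w_{1,e}\rangle-c_eW_e|_J&\le\big((1-\theta)^{-5/2}-1\big)c_ez\le3\theta c_ez,\label{eq:single}\\
\Big|\Big\langle\prod_{i=1}^bw_{1,e_i}\Big\rangle\Big|_J&\le z^b(2b-1)!!\,(1-\theta)^{-b-3/2}\le(2b-1)!!\,(5z)^b\prod_{i=1}^bc_{e_i}\qquad(b\ge2).\label{eq:block}
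\end{align}

Take a monomial $\omega=W_{e_1}\cdots W_{e_r}\in\cV$ supported in $J$, and let $c_\omega=\prod_ic_{e_i}$. In \eqref{eq:T}, the partition into singletons has weight between $1-r^2/d$ and $1$. Every partition has weight at most $\prod_{\beta\in\pi}d^{1-|\beta|}$. By \eqref{eq:block}, the relative contributions of all possible non-singleton blocks sum to at most
\[
\sum_{b\ge2}\binom rb(2b-1)!!\,5^bd^{1-b}\le d\sum_{b\ge2}(10r/d)^b\le200r^2/d.
\]
A partition is determined by its non-singleton blocks, so the sum of the products of these contributions over all partitions is at most $e^{200r^2/d}$. Using \eqref{eq:single} for the singletons gives
\[
|\cT\omega-c_\omega\omega|_J\le c_\omega z^r\Big[\frac{r^2}d+(1+3\theta)^re^{200r^2/d}-1\Big]\le\tfrac12c_\omega z^r,
\]
because $r\le2D$ and $D^2\le cd$.

Let $\mathcal C$ be the diagonal map $\omega\mapsto c_\omega\omega$, and let $\cT_D:\cV\to\cV$ be $\cT$ followed by truncation to $|\mu|\le D$. Monomials not supported in $J$ contribute nothing to $|\cT u|_J$, since $\cT$ never lowers a type. Thus $|\cT_Du-\mathcal Cu|_J\le\frac12|\mathcal Cu|_J$, and so
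\begin{align}\label{eq:inverse}
|\mathcal Cu|_J\le2\,|\cT_Du|_J\qquad\text{for all }u\in\cV\text{ and }|J|\le D.
\end{align}
Every monomial of $\cV$ is supported in some such $J$. Hence $\cT_D$ is injective.

\paragraph{Step 4: The types that occur.}
Call $\mu$ \emph{admissible} if $\mu(k)\ge1$ for all $k\in R$ and $\mu(k)\ne1$ for all $k\in[K]\setminus R$. For $k\in[K]$, call a series \emph{$k$-flat} if it has no term with $\mu(k)=1$. Sums, products and inverses of $k$-flat series are $k$-flat.

In \eqref{eq:H}, the coefficients belonging to environment $k$ have mean zero. They are independent of the other coefficients and of the $\gamma_j$. Hence $\psi$ and $\psi_*$ are $k$-flat. So is $\langle h\rangle$, whenever $h$ involves neither $s_{1k}$ nor a sample from environment $k$. For $k\in R$, the terms of $y$ with $\mu(k)=0$ vanish, because $\E(2s_{1k}-1)=0$. Thus $y$ has only admissible types.

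The map $\cT$ preserves admissibility. Indeed, it never lowers $\mu(k)$, and if $\mu(k)=0$ then \eqref{eq:T} is $k$-flat. So $\cT_D$ is an injective linear map from the finite-dimensional admissible part of $\cV$ to itself. Therefore \eqref{eq:solve} has a solution $u=\sum_\mu u_\mu$ with only admissible types.

Apply \eqref{eq:y} and \eqref{eq:inverse} with $J$ equal to the support of $\mu$. Since $c_\omega\ge4^{-|\mu|-\iota}$, the absolute coefficients of $u_\mu$ sum to at most $16(4/z)^{|\mu|}$. If $\iota=0$, then $y$ has no constant term, and the choice $J=\emptyset$ gives $u_0=0$.

\paragraph{Step 5: The size of the certificate.}
A monomial of type $\mu$ is the contraction of the vectors $\lambda_v$ with a matching tensor $\delta_\pi$ of squared norm $d^{|\mu|+\iota}$. Its Hermite version has mean square (in Frobenius norm, if $\iota=1$) equal to $\prod_t(2\mu_t)!$ times the squared norm of $\delta_\pi$ symmetrized within each sample. Symmetrization does not increase the norm. Different types give orthogonal random variables. Hence the mean square of the certificate is at most
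\begin{align}\label{eq:size}
256\,d^\iota\sum_\mu x^{|\mu|}\prod_t(2\mu_t)!,\qquad x:=\frac{16d}{z^2}=\frac{16\cdot600^2D^4}{d},
\end{align}
where the sum is over admissible $\mu\ne0$ with $|\mu|\le D$.

Let $\phi=\sum_{i=1}^D(2i)!\,x^i$ and $\zeta=8mx\le C\xi/\sqrt K$. By \eqref{eq:hard}, we have $4D^2x\le1/2$ and $K\zeta^2\le1$. Each term of $\phi$ is then at most half the previous one, so $\phi\le4x$ and $\phi-2x\le48x^2$. We relax $|\mu|\le D$ to $\max_t\mu_t\le D$, after which the sum factors over environments. Within one environment, the terms with $\mu(k)\ge1$ total $(1+\phi)^m-1\le\zeta$. Those with $\mu(k)\ge2$ total
\[
(1+\phi)^m-1-2mx\le(m\phi)^2+m(\phi-2x)\le\zeta^2.
\]
The observational environment is unconstrained and contributes a factor of at most $1+\zeta$. Substituting in \eqref{eq:size} gives
\begin{align*}
\E_0U^2&\le256\big[(1+\zeta)(1+\zeta^2)^K-1\big]\le C\xi,\\
\E_0\norm{U_R}_F^2&\le256\,d\,(1+\zeta)(1+\zeta^2)^K\zeta^{|R|}\le dK^{-|R|/2}.
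\end{align*}
The last inequality holds because $|R|\ge1$ and $\xi\le c$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

For (a), apply Lemma~\ref{lem:cert} to $f-\E_0f$ and use the Cauchy--Schwarz inequality.

For (b), let $\ell=|T|$ and $\bar Q=Q(T)-\E_0Q(T)$. Expanding the product gives $\bar Q=2^{-\ell}\sum_{\emptyset\ne R\subseteq T}\Theta_R$. By independence of the coins,
\[
\E_0\norm{\bar Q}_F^2=\var_0\big(g(T)\big)=d\,4^{-\ell}(2^\ell-1).
\]
Let $\Pi$ be the orthogonal projection in $L^2(\pr_0)$ onto polynomials of degree at most $D$, applied entrywise. Lemma~\ref{lem:cert} gives $\Pi\Theta_R=\Pi U_R$. Since $\ell\le K^{1/4}$, the triangle inequality yields
\[
\big(\E_0\norm{\Pi\bar Q}_F^2\big)^{1/2}\le2^{-\ell}\sqrt d\,\big[(1+K^{-1/4})^\ell-1\big]\le2^{-\ell}\sqrt d\cdot2\ell K^{-1/4}.
\]
Thus $\E_0\norm{\Pi\bar Q}_F^2\le\delta\,\E_0\norm{\bar Q}_F^2$, and the first claim follows from Pythagoras' theorem. The second follows in the same way, because $(\tr\Pi\bar Q)^2\le d\norm{\Pi\bar Q}_F^2$. \qed

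\section{Proofs of the upper bounds}

In this appendix, $c$ and $C$ do not depend on $\eps$, except for the constants in the hypotheses of the theorems. We first choose $\eps$ small in terms of $M$, and then choose those constants large in terms of $M$ and $\eps$.

\subsection{Population facts}

The matrix $L_s$ vanishes outside the active block. On that block it is the inverse of the corresponding block of $I-A^T$, so its singular values there lie in $[1/(1+M),M]$. Consequently, for all $x\in\R^d$,
\begin{align}\label{eq:sandwich}
cS\preceq\Sigma_s\preceq CS,\qquad\norm{x^TZ}_{\psi_2}^2\le C\,x^T\Sigma_sx.
\end{align}
Acyclicity also gives $(L_s)_{jj}=s_j$.

\begin{proof}[Proof of Lemma~\ref{lem:read}]
The left side is $\E[Z_j(Z_j-\sum_ia_{ij}Z_i)]$. If $s_j=0$, then $Z_j=0$. If $s_j=1$, it equals $\E[Z_j\nu_j]=\sigma_j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Suppose $s_j=1$. The vector $Z-Z_jL_se_j=L_s(\nu-Z_je_j)$ has $j$th coordinate zero and satisfies the structural equations of all other nodes. It is therefore the latent vector for the pattern $s-e_j$. With $h(s)=\langle Y,\Sigma_s\rangle$, this gives
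\[
h(s)-h(s-e_j)=(L_s^TY\Sigma_s)_{jj}+(\Sigma_sYL_s)_{jj}-(\Sigma_s)_{jj}(L_s^TYL_s)_{jj}.
\]
Since $L_s$ and $\Sigma_s$ have bounded spectral norm, the squares of these numbers sum over active $j$ to at most $C\norm Y_F^2$. The Efron--Stein inequality for fair coins states that $\var h\le\frac12\E\sum_{j:s_j=1}(h(s)-h(s-e_j))^2$, which finishes the proof.
\end{proof}

\subsection{Concentration}

Let $\wh\Sigma_k^{(i)}$ be the second-moment matrix of $Z$ in batch $i$ of environment $k$, and abbreviate $\wh\Sigma_k=\wh\Sigma_k^{(1)}$. Condition on the design. By \eqref{eq:sandwich}, Bernstein's inequality and a $1/4$-net of the sphere \citep[Sections~2.8 and~4.4]{vershynin}, the following hold for a fixed vector $x$, a number $0<\eta\le1$, any $b>0$, and any $h$ of the samples:
\begin{align}
\pr\big[|x^T(\wh\Sigma_k^{(i)}-\Sigma_k)x|>\eta\,x^T\Sigma_kx\big]&\le2e^{-c\eta^2m'},\label{eq:scalar}\\
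\pr\Big[\big\Vert\textstyle\sum_{t=1}^h(Z_tZ_t^T-\E Z_tZ_t^T)\big\Vert>b\Big]&\le2\cdot9^de^{-c\min(b^2/h,\,b)}.\label{eq:net}
\end{align}
We also use two facts about symmetric $N\times N$ matrices \citep[Chapters~4 and~6]{tropp}. For fixed $Y_i$ and independent standard normal $g_i$,
\begin{align}\label{eq:series}
\E\big\Vert\textstyle\sum_ig_iY_i\big\Vert\le\sqrt{2\log(2N)}\,\big\Vert\sum_iY_i^2\big\Vert^{1/2}.
\end{align}
For independent centered $Y_i$ with $\norm{Y_i}\le a$ and $\norm{\sum_i\E Y_i^2}\le v$, the matrix Bernstein inequality gives $\pr[\norm{\sum_iY_i}>b]\le2N\exp(-b^2/(2v+2ab/3))$.

Let $T_j=\{k\in[K]:j\in I(k)\}$. Under the hypotheses of Theorem~\ref{thm:bench}, the following events hold together with probability at least $1-1/(2d)$.
\begin{enumerate}[label=(E\arabic*)]
\item\label{E1} $|T_j|\ge0.45K$ and $|T_i\cap T_j|\le0.3K$ for all $i\ne j$.
\item\label{E2} $\norm{\sum_{k\in T}(\wh\Sigma_k-\Sigma_k)}\le\eps K$ for all $T\subseteq[K]$.
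\item\label{E3} $\norm{K^{-1}\sum_{k\in[K]}\Sigma_k-\bar\Sigma}\le\eps$.
\item\label{E4} $|(\wh\Sigma_k-\Sigma_k)_{jj}|\le\eps(\Sigma_k)_{jj}$ for all $j,k$.
\item\label{E5} Every pattern on every set of $2q+1$ nodes occurs in some environment $k\in[K]$.
\end{enumerate}
Indeed, Hoeffding's inequality, \eqref{eq:net}, matrix Bernstein, \eqref{eq:scalar} and a direct count bound the five failure probabilities by
\[
2d^2e^{-cK},\quad2^{K+1}9^de^{-c\eps^2Km'},\quad2de^{-c\eps^2K},\quad2dKe^{-c\eps^2m'},\quad(2d)^{2q+1}e^{-K/2^{2q+1}}.
\]

Put $F=VB$, so that $\widetilde\Sigma_k^{(i)}=F\wh\Sigma_k^{(i)}F^T$. By \ref{E2} and \ref{E3}, the pooled matrix $K^{-1}\sum_k\wh\Sigma_k$ is within $2\eps$ of $\bar\Sigma$, and $cI\preceq\bar\Sigma\preceq CI$. So $V$ exists, and
\begin{align}\label{eq:F}
\norm F\le C,\qquad\norm{F^{-1}}\le C,\qquad\norm{F\bar\Sigma F^T-I}\le C\eps.
\end{align}
The vectors $w_j=F^{-T}e_j$ satisfy $w_j^TVX=Z_j$.

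\subsection{Proof of Theorem~\ref{thm:bench}}

We work on the events \ref{E1}--\ref{E5}.

\paragraph{Kernels.}
Suppose that a unit vector $x$ lies in the kernel of $\sum_{k\in T}\wh\Sigma_k$. By \eqref{eq:sandwich} and \ref{E2},
\[
c\sum_ix_i^2\,|T\setminus T_i|\le\sum_{k\in T}x^T\Sigma_kx\le\eps K.
\]
So some $j$ with $x_j\ne0$ has $|T\setminus T_j|\le0.05K$.

Now let $|T|\ge0.45K$. Then $T'=T\cap T_j$ has size at least $0.4K$, and $x-x_je_j$ lies in the kernel of $\sum_{k\in T'}\wh\Sigma_k$. If this vector were nonzero, the same argument would give $i\ne j$ with $|T'\cap T_i|\ge0.35K$, contradicting \ref{E1}. Hence, whenever $|T|\ge0.45K$, the kernel of $\sum_{k\in T}\widetilde\Sigma_k^{(1)}$ is either zero or one of the lines $\R w_j$. For $T=T_j$ it is $\R w_j$.

\paragraph{Decoder and targets.}
Trying all such $T$, or only the $T_j$ if they are known, yields exactly the lines $\R w_1,\dots,\R w_d$. This gives $Z$ up to scale and permutation. The latent samples span $\R^d$, so regression gives $B$ with the same ambiguity. By \ref{E4}, $(\wh\Sigma_k)_{jj}=0$ if and only if $j\in I(k)$.

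\paragraph{Graph.}
Assume \ref{B3}, and use the rule of Section~\ref{sec:alg}, which is unaffected by rescaling $Z_j$. Since $\sum_ia_{ij}^2\le M^2$, we have $|\pa(j)|\le q$. If $P\supseteq\pa(j)$, the variance of $Z_j$ is $\sigma_j$ in every environment considered, and $P$ is accepted by \ref{E4}.

Suppose instead that $i\in\pa(j)\setminus P$. By \ref{E5}, there are two environments whose active nodes within $P\cup\pa(j)\cup\{j\}$ are $\{j\}$ and $\{i,j\}$. The variance of $Z_j$ is $\sigma_j$ in the first, and $\sigma_j+a_{ij}^2\var(Z_i)\ge(1+c)\sigma_j$ in the second. By \ref{E4}, $P$ is rejected. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

The hypotheses imply those of Theorem~\ref{thm:bench}. By the preceding proof, on \ref{E1}--\ref{E5} the estimator records no false line. It remains to show that each $T_j$ appears as an initial segment.

\paragraph{Step 1: Estimating the tensor.}
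Consider the independent, identically distributed symmetric matrices
\[
\Psi_i=\tfrac12\big(\wh\Sigma^{(1)}_{2i-1}-\wh\Sigma^{(1)}_{2i}\big)\otimes\big(\wh\Sigma^{(2)}_{2i-1}-\wh\Sigma^{(2)}_{2i}\big).
\]
The two factors are independent given the design, so $\E\Psi_i=\E[(\Sigma_s-\bar\Sigma)\otimes(\Sigma_s-\bar\Sigma)]$.

Let $\tau=1+d/m'$. Given the design, \eqref{eq:sandwich} and the Cauchy--Schwarz inequality show that
\[
\E\wh\Sigma_k^2\preceq\Sigma_k^2+\frac1{m'}\E\big[\norm Z^2ZZ^T\big]\preceq C\tau I.
\]
Hence $\norm{\E\Psi_i^2}\le C\tau^2$. By \eqref{eq:net}, we also have $\norm{\Psi_i}\le C\tau^2$ outside an event of probability $8e^{-d}$. Replace $\Psi_i$ by zero on that event. This does not increase its second moment. It changes the mean by at most $Cd^2e^{-d/2}$, since bounding norms by traces gives $\E\norm{\Psi_i}^2\le Cd^4$. Matrix Bernstein now shows that, with probability at least $1-d^{-2}-8Ke^{-d}$,
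\[
\Big\Vert\frac1{K'}\sum_i\Psi_i-\E\Psi_1\Big\Vert\le C\Big(\tau\sqrt{\frac{\log d}K}+\frac{\tau^2\log d}K+d^2e^{-d/2}\Big)\le\eps.
\]
This is the only place where we use $n\ge Cd\sqrt{K\log d}$.

From now on, condition on the design and the first two batches, and assume that this event and \ref{E1}--\ref{E5} hold. For a fresh uniform pattern $s$, let $\Delta=F(\Sigma_s-\bar\Sigma)F^T$ and $\cN^*=\E[\Delta\otimes\Delta]$. Conjugating by $F\otimes F$ and using \eqref{eq:F} gives $\norm{\wh\cN-\cN^*}\le C\eps$.

\paragraph{Step 2: The convex program.}
By Lemma~\ref{lem:var} and \eqref{eq:F}, every scalar function $h$ of $s$ satisfies
\[
\norm{\E[h\Delta]}_F=\sup_{\norm Y_F=1}\E[h\langle Y,\Delta\rangle]\le C(\E h^2)^{1/2}.
\]
The blocks of $\cN^*$ are $\cN^*_{ab}=\E[\Delta_{ab}\Delta]$. So for a unit vector $x$,
\[
\sum_{a,b}\norm{\cN^*_{ab}x}^2=\sum_i\norm{\E[(\Delta x)_i\Delta]}_F^2\le C\,\E\norm{\Delta x}^2\le C.
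\]
Thus \eqref{eq:sdp} is at most $C$ at $\cN^*$. The computed matrix $\cN$ therefore satisfies $\norm\cN_{\rm c}\le C$ and $\norm{\cN-\cN^*}\le C\eps$.

\paragraph{Step 3: Random contraction.}
Fix $j$ and let $Y_j=\sigma_j^{-1}w_j\big(F^{-T}(I-A)e_j\big)^T$. This matrix has rank one and $\norm{Y_j}_F\le C$. Lemma~\ref{lem:read} gives $\langle Y_j,\Delta\rangle=s_j-\frac12$. Rank-one contractions are controlled by the spectral norm, since $\cN[xy^T]=(x^T\otimes I)\cN(y\otimes I)$. By \eqref{eq:contract} and \eqref{eq:F}, it follows that
\[
\big\Vert\cN[Y_j]-(\tfrac12I-N_j)\big\Vert\le C\eps,\qquad N_j:=F\,\E[(1-s_j)\Sigma_s]\,F^T.
\]

Write $G=gY_j/\norm{Y_j}_F+G^\perp$, where $g\sim N(0,1)$ is independent of $G^\perp$. Jensen's inequality and \eqref{eq:series} give $\E\norm{\cN[G^\perp]}\le\E\norm{\cN[G]}\le C\sqrt{\log d}$. Call a trial \emph{good for $j$} if $\norm{\cN[G^\perp]}$ is at most twice this bound and $g\ge\eps^{-1}\sqrt{\log d}$. Each trial is good with probability at least $\frac12d^{-1/\eps^2}$. So every $j$ has a good trial, except with probability $de^{-d/2}$.

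In a good trial, $\norm{Y_j}_F\,\cN[G]/g$ is within $C\eps$ of $\frac12I-N_j$. Since $N_jw_j=0$, comparing the top eigenvector $v$ with $w_j/\norm{w_j}$ gives $v^TN_jv\le C\eps$. By \eqref{eq:sandwich}, $\E[(1-s_j)\Sigma_s]\succeq c(I-e_je_j^T)$. Hence $x=F^Tv$ satisfies $\sum_{i\ne j}x_i^2\le C\eps$. As $\norm x\ge c$ and $\eps$ is small, also $x_j^2\ge c$.

\paragraph{Step 4: Sorting.}
By \eqref{eq:sandwich}, $x^T\Sigma_kx\le C\eps$ for $k\in T_j$, and $x^T\Sigma_kx\ge c$ for $k\notin T_j$. For each $j$, take the vector $x$ from its first good trial. Given the design, these $d$ vectors are independent of the third batches. By \eqref{eq:scalar}, except with probability $2dKe^{-cm'}$, each value $v^T\widetilde\Sigma_k^{(3)}v=x^T\wh\Sigma_k^{(3)}x$ is within a factor of two of $x^T\Sigma_kx$. Then every $T_j$ is an initial segment in its trial.

The failure probabilities sum to at most $1/d$. The procedure consists of one semidefinite program of polynomial size, $\lceil d^{1+1/\eps^2}\rceil$ rounds of linear algebra, and $O(d^{q+1})$ tests of parent sets. It therefore runs in polynomial time. \qed

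\begin{thebibliography}{99}\small

\bibitem[Acart\"urk et~al.(2024)]{acarturk}
E.~Acart\"urk, B.~Var{\i}c{\i}, K.~Shanmugam and A.~Tajer. Sample complexity of interventional causal representation learning. \emph{NeurIPS}, 2024.

\bibitem[Auddy and Yuan(2023)]{auddy}
A.~Auddy and M.~Yuan. Large dimensional independent component analysis: Statistical optimality and computational tractability. arXiv:2303.18156, 2023.

\bibitem[Bi et~al.(2026)]{bi}
Y.~Bi, Y.~Guo, J.~Cai, X.~Li, Z.~Li and V.~D. Calhoun. From quadratic to linear sample complexity in multi-environment independent component analysis. arXiv:2611.06228, 2026.

\bibitem[Bing et~al.(2024)]{bing}
S.~Bing, U.~Ninad, J.~Wahl and J.~Runge. Identifying linearly-mixed causal representations from multi-node interventions. \emph{CLeaR}, 2024.

\bibitem[Goodman and Wallach(2009)]{gw}
R.~Goodman and N.~R. Wallach. \emph{Symmetry, Representations, and Invariants}. Springer, 2009.

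\bibitem[Hopkins(2018)]{hopkins}
S.~B. Hopkins. \emph{Statistical Inference and the Sum of Squares Method}. PhD thesis, Cornell University, 2018.

\bibitem[Kunisky et~al.(2024)]{kmw}
D.~Kunisky, C.~Moore and A.~S. Wein. Tensor cumulants for statistical inference on invariant distributions. \emph{FOCS}, 2024.

\bibitem[Lee et~al.(2026)]{lee}
I.~Lee, T.~Jin and B.~Aragam. Beyond identifiability: Learning causal representations with few environments and finite samples. arXiv:2603.25796, 2026.

\bibitem[Ma et~al.(2016)]{mss}
T.~Ma, J.~Shi and D.~Steurer. Polynomial-time tensor decompositions with sum-of-squares. \emph{FOCS}, 2016.

\bibitem[Mao and Wein(2021)]{mao}
C.~Mao and A.~S. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081, 2021.

\bibitem[Rush et~al.(2023)]{rush}
C.~Rush, F.~Skerman, A.~S. Wein and D.~Yang. Is it easier to count communities than find them? \emph{ITCS}, 2023.

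\bibitem[Schramm and Steurer(2017)]{ss}
T.~Schramm and D.~Steurer. Fast and robust tensor decomposition with applications to dictionary learning. \emph{COLT}, 2017.

\bibitem[Schramm and Wein(2022)]{schrammwein}
T.~Schramm and A.~S. Wein. Computational barriers to estimation from low-degree polynomials. \emph{Annals of Statistics}, 50(3), 2022.

\bibitem[Sohn and Wein(2025)]{sohn}
Y.~Sohn and A.~S. Wein. Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407, 2025.

\bibitem[Spielman et~al.(2012)]{sww}
D.~A. Spielman, H.~Wang and J.~Wright. Exact recovery of sparsely-used dictionaries. \emph{COLT}, 2012.

\bibitem[Squires et~al.(2023)]{squires}
C.~Squires, A.~Seigal, S.~Bhate and C.~Uhler. Linear causal disentanglement via interventions. \emph{ICML}, 2023.

\bibitem[Tropp(2015)]{tropp}
J.~A. Tropp. An introduction to matrix concentration inequalities. \emph{Foundations and Trends in Machine Learning}, 8(1--2), 2015.

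\bibitem[Vershynin(2018)]{vershynin}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Wein(2023)]{wein}
A.~S. Wein. Average-case complexity of tensor decomposition for low-degree polynomials. \emph{STOC}, 2023.

\bibitem[Zadik et~al.(2022)]{zadik}
I.~Zadik, M.~J. Song, A.~S. Wein and J.~Bruna. Lattice-based methods surpass sum-of-squares in clustering. \emph{COLT}, 2022.

\bibitem[Zhou et~al.(2026)]{zhou}
Y.~Zhou, B.~Li, H.-M. Hu, H.~Wang, X.~Zhang and R.~Zhang. Is spurious correlation removal always learnable? arXiv:2606.12930, 2026.

\end{thebibliography}

\end{document}
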